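# MoST: Selecting Rank and Outliers at Exponentially Small Cost in Gaussian Regression with Many Responses and Low Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank regression with mean-shift outliers requires choosing a rank and a set of outlying rows. We determine what these choices cost under Gaussian noise of known variance, with $n$ observations, $m$ responses and a design of rank $q$. We assume that $m$ is large, that the rank is at most a small fraction of $q+m$, and that the candidate outlier sets have small leverage. Let $\gamma=(1-\log 2)/2$. If $\log n\le(\gamma-\epsilon)m$, the minimax risk for the mean matrix with rank $r$ and $J$ outliers equals the parameter count $r(q+m-r)+Jm$ exactly, in units of the noise variance. If $\log n\ge(\gamma+\epsilon)m$, this identity fails for every $J\ge1$. Below the threshold, one estimator that knows only upper bounds on $r$ and $J$ attains all these risks simultaneously, up to an exponentially small additive term. We show that this term is unavoidable, and we find its exact exponent when the leverage and the relative rank tend to zero. The estimator averages over outlier sets and does not run in polynomial time in general.

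## 1 Introduction

Regressions with many responses are often fitted under two structural assumptions: a few latent factors drive the responses, and a few observations do not follow the model. Both are expressed by

$$Y=\mu+\sigma Z,\qquad \mu=XB+C, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ has rank $q\ge1$, $B\in\mathbb R^{p\times m}$ has rank at most $r\le q\wedge m$, and $C$ has at most $J$ nonzero rows. Let $\mathcal B_{r,J}$ be the set of these means. Throughout, $Z$ has independent standard normal entries and $\sigma$ is known, so we set $\sigma=1$. The minimax risk and the parameter count are

$$\mathcal R(r,J)=\inf_{\hat\mu}\sup_{\mu\in\mathcal B_{r,J}}\mathbb E\|\hat\mu-\mu\|_F^2,\qquad d(r,J)=r(q+m-r)+Jm.$$

She and Chen [21] identified $d(r,J)+J\log(en/J)$ as the order of this risk. Hu, Liu, Wei, Mei and Sun [17] extended the approach to general losses in their RoLL framework, and they single out principled model selection as a central question. Their predictive information criterion (PIC) penalizes this order times a constant $A$. Its guarantee has an unspecified leading constant and concerns a candidate list containing the truth. They recommend $A=1$ in practice and calibrate the constant in the risk by simulation.

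Bounds of this kind cannot separate the cost of estimating a model from the cost of finding it. The count $d(r,J)$ is the local estimation error when the signal is strong and the outliers have been pointed out. A statistician who must find the rank, the number of outliers and their positions would expect to pay more. Even oracle inequalities with leading constant one charge a multiple of $\log\binom nJ$ for the positions [18].

This paper shows that, in a sharply delimited regime, almost nothing more has to be paid. Our **contributions** hold for large $m$, small relative rank and small leverage, as specified in Section 4.

(1) **Outlier positions are exactly free above a sharp threshold.** The finite-sample identity $\mathcal R(r,J)=d(r,J)$ holds when $m/\log n$ exceeds $2/(1-\log2)\approx6.52$ by a fixed margin. For $J\ge1$, it fails when the ratio is below this value by a fixed margin.

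(2) **Selecting $r$ and $J$ costs an exponentially small amount.** Above this threshold, a *Mixture of Shrunken Trimmed fits* (MoST) has risk at most $d(r,J)+e^{-\Omega(m)}$ on all the classes at once.

(3) **The cost of selection is determined.** As the leverage and the relative rank tend to zero, the smallest possible excess risk is $\exp[-\min\{\gamma m-\log n,\Gamma(q,m)\}+o(m)]$, with $\gamma$ and $\Gamma$ given in (5).

**Notations.** Put $M=q+m$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The projector onto the column space of $A$ is $\mathcal P_A$, and $\mathcal P_A^\perp=I-\mathcal P_A$. For $S\subseteq[n]$, $E_S$ is the coordinate projector onto $S$. The rows of $Y$ and $C$ are $y_i^\top$ and $c_i^\top$, and $e_i$ is a coordinate vector.

## 2 Related Work

**Robust Low-rank Regression.** Penalized mean shifts were developed in [22] and combined with a rank constraint in [21, 17]. Rank selection without outliers is treated in [6]. These risk bounds hold up to constants. The papers [12, 10] study the different task of estimating regression coefficients under arbitrary contaminating distributions.

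**Singular Value Shrinkage.** For matrix denoising without outliers, Donoho and Gavish [11] proved the lower bound $r(q+m-r-1)$. They also showed that the worst-case risk of soft thresholding is asymptotically up to three times this bound. The optimal shrinker of [20, 13] matches the bound to first order for fixed rank and proportionally growing dimensions. We use that shrinker, but switch it on well above the noise edge.

**Model Selection and Aggregation.** Minimal penalties are studied in [4]. Mixtures of shrinkage estimators go back to [14]. Our exponential weights and the first step of their analysis come from Leung and Barron [18]. Thresholded James–Stein rules with chi-square tail remainders appear in block thresholding [7]. Our lower bound for selection follows the constrained-risk idea of [3, 5]. We know of no earlier exact minimax identity for (1) with outliers, and no earlier determination of the exponent of the cost of selection.

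## 3 MoST: Mixture of Shrunken Trimmed Fits

The guiding rule is to omit a component when its energy is below the number of parameters it would add. An outlier adds $m$ parameters, and an outlier of energy $m$ has a residual of squared norm near $2m$. One unit of rank adds about $M$ parameters, and a factor of energy $M$ produces a squared singular value near

$$z_*=2M+qm/M.$$

The noise edge is $z_+=(\sqrt q+\sqrt m)^2$, and $z_*-z_+=(M-\sqrt{qm})^2/M\ge M/4$.

Fix upper bounds $\bar r\le q\wedge m$ and $\bar J$, and a number $\eta\in(0,1/32]$.

**Shrinkage.** Put $\tau=z_*-2\eta M$, $\omega(x)=\min\{1,\max(x,0)\}$, and $D(s)=\{(s-M)^2-4qm\}^{1/2}$ for $s\ge z_+$. Let $W\in\mathbb R^{q\times m}$ have singular value decomposition $\sum_k\sqrt{s_k}\,u_kv_k^\top$, with $s_1\ge s_2\ge\cdots$. Define

$$\phi(s)=\omega\Big(\frac{s-\tau}{\eta M}\Big)\,\omega\Big(\frac{4s}{s_{\bar r}}-1\Big),\qquad \mathsf T(W)=\sum_{k:\,s_k>\tau}\phi(s_k)\frac{D(s_k)}{\sqrt{s_k}}\,u_kv_k^\top. \tag{2}$$

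If $\bar r=0$, put $\mathsf T=0$. The second factor of $\phi$ suppresses further components once $\bar r$ strong ones are present.

**Trimming.** For $|S|\le\bar J$, let $U_S$ be an orthonormal basis for the columns of $(I-E_S)X$. It has $q$ columns under our assumptions. Put $P_S=U_SU_S^\top$ and $Q_S=I-E_S-P_S$. For $i\in S$, let $\hat c_{S,i}$ be the residual of row $i$ from the least squares fit to the rows outside $S$. Set

$$\hat\mu_S=U_S\,\mathsf T(U_S^\top Y)+\sum_{i\in S}e_i\Big(y_i-\frac{m-2}{\|\hat c_{S,i}\|^2}\,\hat c_{S,i}\Big)^{\!\top}. \tag{3}$$

**Mixing.** The MoST estimator is

$$\hat\mu=\sum_{|S|\le\bar J}\lambda_S\hat\mu_S,\qquad \lambda_S\propto e^{-K_S/4},\qquad K_S=\|Q_SY\|^2+2(1-\eta)m|S|, \tag{4}$$

where the weights sum to one. Up to an additive constant, $K_S/2$ is the full-rank PIC of [17] with $A=1-\eta$ and with its logarithmic term deleted.

## 4 Theoretical Analysis

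An exact risk bound leaves no room for remainder terms. The gain from shrinkage tends to zero as the signal grows, so every selection error must be controlled relative to this vanishing gain.

### 4.1 Non-asymptotic Risk Bound

Define the leverage

$$\delta(J)=\max_{|S|\le J}\|E_S\mathcal P_X\|_2^2.$$

The condition $\delta(J)\le c$ says that $X^\top(I-E_S)X\succeq(1-c)X^\top X$ for $|S|\le J$. It is a form of the subset strong convexity in [17, Appendix E]. For a Gaussian design with $q\le n/2$, a union bound gives $\delta(J)\lesssim\{q+J\log(en/J)\}/n$ with high probability. A small constant fraction of outliers is therefore allowed.

The two exponents in our results are

$$\gamma=\frac{1-\log2}{2},\qquad \Gamma=\Gamma(q,m)=\frac12\Big\{M-\frac{qm}{M}+m\log\frac{m(M+q)}{M(M+m)}+q\log\frac{q(M+m)}{M(M+q)}\Big\}. \tag{5}$$

They are the large deviation rates at which pure noise reaches the two thresholds of Section 3. We always have $\Gamma\ge M/144$ (Appendix A.1).

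**Theorem 4.1.** *For every $\epsilon\in(0,\gamma)$ there is $c_\epsilon>0$ with the following property. Suppose that*

$$m\ge1/c_\epsilon,\qquad \bar r\le c_\epsilon M,\qquad \delta(\bar J)\le c_\epsilon, \tag{6}$$

*and that $\log n\le(\gamma-\epsilon)m$. Then MoST with $\eta=\epsilon/300$ satisfies, for all $0\le r\le\bar r$ and $0\le J\le\bar J$,*

$$\sup_{\mu\in\mathcal B_{r,J}}\mathbb E\|\hat\mu-\mu\|^2\le d(r,J)+1_{J<\bar J}\,ne^{-(\gamma-\epsilon)m}+1_{r<\bar r}\,e^{-(1-\epsilon)\Gamma}. \tag{7}$$

There is no condition on the sizes of the outliers or of the singular values. In particular, neither the rank nor the outlier set needs to be recoverable.

### 4.2 Exact Minimax Risk and the Cost of Model Selection

Both remainders in (7) vanish at $(r,J)=(\bar r,\bar J)$. This gives an exact minimax identity, whose range of validity is sharp.

**Theorem 4.2.** *For every $\epsilon\in(0,\gamma)$ there is $c_\epsilon>0$ such that the following hold under (6), for all $r\le\bar r$ and $J\le\bar J$.*

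*(i) If $\log n\le(\gamma-\epsilon)m$, then $\mathcal R(r,J)=r(q+m-r)+Jm$.*

*(ii) If $\log n\ge(\gamma+\epsilon)m$ and $J\ge1$, then $\mathcal R(r,J)\ge r(q+m-r)+Jm+c_\epsilon m$.*

The threshold involves $\log n$, although the rate involves $\log(en/J)$. The reason is that $J-1$ outliers can be obvious while the last one hides among the remaining rows.

When $r$ and $J$ are unknown, the cost of selecting them is

$$\rho=\inf_{\hat\mu}\ \max_{0\le r\le\bar r,\ 0\le J\le\bar J}\Big\{\sup_{\mu\in\mathcal B_{r,J}}\mathbb E\|\hat\mu-\mu\|^2-\mathcal R(r,J)\Big\}.$$

**Theorem 4.3.** *Consider a sequence of problems with $\bar r,\bar J\ge1$ and*

$$m\to\infty,\qquad \bar r/M\to0,\qquad \delta(\bar J)\to0,\qquad \limsup\,(\log n)/m<\gamma.$$

*Then*

$$\log\rho=-\min\{\gamma m-\log n,\ \Gamma(q,m)\}+o(m).$$

The first term in the minimum comes from selecting outliers, and the second from selecting the rank. For $q=m$ we have $\Gamma=(3/4-\log2)m\approx0.057m$, while $\gamma\approx0.153$. In that case the rank is the more expensive choice until $\log n$ reaches about $0.097m$.

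## 5 Conclusion

In Gaussian low-rank regression with low leverage and small relative rank, about $6.52\log n$ responses suffice to make the outlier positions exactly free, and fewer do not. With that many responses, selecting the rank and the number of outliers has a positive but exponentially small cost. A Mallows-type mixture of shrunken fits attains the optimal exponent.

## A Technical Details

### A.1 Definitions and Standard Facts

For a weakly differentiable map $g$, put $\mathsf S[g]=\|g\|^2-2\operatorname{div}g$. Stein's formula [23] gives $\mathbb E\|Y-g(Y)-\mu\|^2=nm+\mathbb E\,\mathsf S[g](Y)$. It applies to all maps below, which are built from Lipschitz maps, James–Stein terms, and smooth weights whose gradients grow at most linearly.

Let $\xi$ be a standard normal vector, $v$ a fixed vector, and $A$ a symmetric matrix with $\|A\|_2\le2$. Diagonalizing $A$ shows that for $0<u\le1/8$,

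$$u^{-1}\log\mathbb Ee^{u(v+\xi)^\top A(v+\xi)}\le\operatorname{tr}A+v^\top Av+4u(\operatorname{tr}A^2+\|Av\|^2). \tag{A.1}$$

If $A$ is semidefinite, the last term is at most $8u\,|\operatorname{tr}A+v^\top Av|$.

Put $\psi(z)=\{z-M-D(z)\}/2$. For $x>\sqrt{qm}$, let $z(x)=(x+q)(x+m)/x$. Then $z_*=z(M)$, $D(z(x))=x-qm/x$ and $\psi(z(x))=qm/x$. This substitution gives

$$\int_{z(x)}^\infty\frac{\psi(y)}y\,dy=m\log\Big(1+\frac qx\Big)+q\log\Big(1+\frac mx\Big)-\frac{qm}x, \tag{A.2}$$

$$\Gamma_x:=\int_{z_+}^{z(x)}\frac{D(y)}{2y}\,dy=\frac12\Big\{x-\frac{qm}x+m\log\frac{m(x+q)}{x(x+m)}+q\log\frac{q(x+m)}{x(x+q)}\Big\}. \tag{A.3}$$

Thus $\Gamma=\Gamma_M$. Since $D(y)\ge y-z_+$ and $z_*\le9M/4$, we get $\Gamma\ge M/144$.

We use three published facts about a standard Gaussian $q\times m$ matrix $Z_0$.

**(F1) Norm and moments [9, 1].** We have $\mathbb P(\|Z_0\|_2>\sqrt q+\sqrt m+x)\le e^{-x^2/2}$. Write $\psi(z)=\sum_{l\ge1}\beta_lz^{-l}$. The Marchenko–Pastur moment $\beta_l$ is a homogeneous polynomial of degree $l+1$ in $(q,m)$, with $\beta_1=qm$ and $0\le\beta_l\le Mz_+^l$. For fixed $l$, $\operatorname{tr}(Z_0Z_0^\top)^l=\beta_l+O_P(M^l)$, uniformly in $q,m$.

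**(F2) Large deviations [19, 15].** If $q/m$ has a limit in $(0,\infty)$ and $z/M$ has a limit exceeding that of $z_+/M$, then $\log\mathbb P(\|Z_0\|_2^2>z)=-\int_{z_+}^zD(y)/(2y)\,dy+o(M)$.

**(F3) Spike location [2].** If $q/m$ has a limit in $(0,\infty)$, and $\Theta$ has rank one with $\|\Theta\|^2=x=sM$ for fixed $s\ge1$, then $\|\Theta+Z_0\|_2^2=z(x)+o_P(M)$.

The integrand in (F2) is at most $1/2$. Hence, for $M$ large depending only on $\eta$,

$$\mathbb P(\|Z_0\|_2^2>\tau)\le e^{-\Gamma+2\eta M}. \tag{A.4}$$

To see the uniformity, pass to a subsequence on which $q/M$ converges. If the limit is $0$ or $1$, enlarge the shorter side of $Z_0$ to a small multiple of $M$. This can only increase the norm, and the normalized integral is continuous in the aspect ratio.

### A.2 Proof of Theorem 4.1

Fix $\mu=XB+C\in\mathcal B_{r,J}$. Choose an orthogonal matrix $[V_1\ V_2]$, where $V_1$ has $r$ columns and $BV_2=0$. For $W\in\mathbb R^{q\times m}$, put

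$$g(W)=W-\mathsf T(W),\qquad \mathcal N(W)=\|\mathcal P^\perp_{WV_1}WV_2\|^2,$$

$$\mathcal E(W)=\mathsf S[g](W)-\mathcal N(W)+2(q-r)(m-r).$$

**Lemma A.1.** *There are $c_0,t_0>0$, depending only on $\eta$, such that the following holds if $M\ge1/c_0$ and $r\le\bar r\le c_0M$. For every $\Theta$ with $\Theta V_2=0$,*

$$\mathbb Ee^{t_0\mathcal E(\Theta+Z_0)}\le1+\varepsilon_r,\qquad \varepsilon_r=1_{r<\bar r}\,\mathbb P(\|Z_0\|_2^2>\tau)^{1-\eta}.$$

This lemma is proved in Appendix A.3. Write $\delta=\delta(\bar J)$, and choose a set $S^*$ of size $J$ containing the nonzero rows of $C$. Put $\Lambda_i=m+\|c_i\|^2$ and $\Lambda(T)=\sum_{i\in T}\Lambda_i$. Split $S^*$ into strong and weak rows:

$$S_0=\{i\in S^*:\Lambda_i>(2-\eta)m\},\qquad \mathcal W=S^*\setminus S_0.$$

**Step 1: the risk of the mixture.** Let $g_S=Y-\hat\mu_S$ and $\bar g=\sum_S\lambda_Sg_S$. Since $\sum_S\nabla\lambda_S=0$,

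$$\begin{aligned}\mathsf S[\bar g]&=\sum_S\lambda_S\big\{\mathsf S[g_S]-\|g_S-\bar g\|^2-2\langle\nabla\log\lambda_S,g_S-\bar g\rangle\big\}\\&\le\sum_S\lambda_S\big\{\mathsf S[g_S]+\|\nabla\log\lambda_S\|^2\big\}.\end{aligned}$$

Here $\nabla\log\lambda_S=-\frac12(Q_SY-\sum_T\lambda_TQ_TY)$. Replacing the weighted mean by $Q_{S_0}Y$ can only increase the last sum.

Put $W_S=U_S^\top Y$ and $\Omega_S=\|Q_SY\|^2+\mathcal N(W_S)$. The map $g_S$ has three orthogonal parts: $Q_SY$, $U_Sg(W_S)$ and the James–Stein corrections. With $n_0=nm-d(r,J)$, this gives

$$\mathsf S[g_S]=\Omega_S-2n_0+2m(|S|-J)+\mathcal E(W_S)-\sum_{i\in S}\frac{(m-2)^2}{\|\hat c_{S,i}\|^2}.$$

Also $\mathbb E\Omega_{S^*}=(n-q-J)m+(q-r)(m-r)=n_0$. By Stein's formula and Jensen's inequality, for every $t>0$,

$$\mathbb E\|\hat\mu-\mu\|^2-d(r,J)\le\frac1t\log\sum_S\mathbb E\big[\lambda_Se^{t(\xi_1+\dots+\xi_5)}\big], \tag{A.5}$$

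where, suppressing the dependence on $S$,

$$\xi_1=\Omega_S-\Omega_{S^*}+2m(|S|-J),\qquad \xi_2=\tfrac14\|(Q_S-Q_{S_0})Y\|^2,\qquad \xi_3=\mathcal E(W_S),$$

$$\xi_4=-\sum_{i\in S\cap\mathcal W}\frac{(m-2)^2}{\|\hat c_{S,i}\|^2},\qquad \xi_5=-\sum_{i\in S\cap S_0}\frac{(m-2)^2}{\|\hat c_{S,i}\|^2}.$$

Let $S'=S\cap S^*$, $\xi_0=(K_{S'}-K_S)/4$ and $\xi_6=K_{S'\cup S_0}-K_{S'}$. Then $\lambda_S=\lambda_{S'}e^{\xi_0}$ and $\lambda_{S'}\le\min(1,e^{\xi_6/4})$. Therefore

$$\lambda_S\le e^{\xi_0+\theta\xi_6}\qquad\text{for }0\le\theta\le1/4. \tag{A.6}$$

**Step 2: consequences of small leverage.** Fix $S$. Its false rows are $\mathcal F=S\setminus S^*$, and its omitted strong rows are $\mathcal O=S_0\setminus S$. Put $\mathcal A=\mathcal F\cup\mathcal O\cup\mathcal W$ and $\Lambda=\Lambda(\mathcal A)$. All $O(\cdot)$ constants in this proof are universal.

Let $|T|,|T'|\le\bar J$. The squared cosines of the principal angles between $P_T$ and $\mathcal P_X$ are at least $1-\delta$, so $\|P_T-\mathcal P_X\|_2\le\sqrt\delta$. The ranges of $P_T$ and $P_{T'}$ share a subspace of codimension at most $|T\triangle T'|$. Thus $P_T-P_{T'}$ has norm at most $2\sqrt\delta$ and rank at most $2|T\triangle T'|$.

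Suppose also that $T\triangle T'\subseteq\mathcal A$ and $S\cap S_0\subseteq T\cap T'$. Then $Q_T-Q_{T'}=(E_{T'}-E_T)+(P_{T'}-P_T)$ annihilates $\mu-E_{\mathcal A}C$. Hence

$$\mathbb E\|(Q_T-Q_{T'})Y\|^2=\Lambda(T\triangle T')+O(\sqrt\delta\,\Lambda). \tag{A.7}$$

Finally, the matrix of residuals $\hat c_{S,i}$ is $(E_S-H_S)(C+Z)$, where $H_S$ is the least squares prediction map from $S^c$ to $S$. It satisfies $H_SE_S=0$ and $\|H_S\|_2^2\le\delta/(1-\delta)$. In particular, $\|H_SC\|^2\le2\delta\Lambda$.

**Step 3: exponential moments.** Let $0<u\le\min(t_0/2,1/8)$ and write $[\xi]=u^{-1}\log\mathbb Ee^{u\xi}$. We claim that, up to additive errors $O((u+\sqrt\delta)\Lambda)$,

$$\begin{aligned}
{[\xi_1]}&\le\Lambda(\mathcal F)+\Lambda(\mathcal O)-\eta m|\mathcal W\setminus S|,&\qquad [\xi_2]&\le\tfrac14\Lambda(S\triangle S_0),\\
{[\xi_4]}&\le\textstyle\sum_{i\in S\cap\mathcal W}(\Lambda_i/4-m+2),& [\xi_5]&\le-\textstyle\sum_{i\in S\cap S_0}m^2/(8\Lambda_i),\\
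{[\xi_6]}&\le-\tfrac\eta2\Lambda(\mathcal O).
\end{aligned} \tag{A.8}$$

For $\xi_1$, write

$$\Omega_S=\|Q_SYV_1\|^2+\|R_SYV_2\|^2,\qquad R_S=I-E_S-\mathcal P_{P_SYV_1}.$$

The projector $R_S$ has rank $n-|S|-r$ and is independent of $YV_2=(C+Z)V_2$. By Step 2, $P_SYV_1-P_{S^*}YV_1$ has rank at most $2|\mathcal A|$. So $R_S-R_{S^*}$ has rank at most $5|\mathcal A|$, as does $Q_S-Q_{S^*}$. Apply (A.1) first to $YV_2$ given $YV_1$, and then to $YV_1$. The traces total $m(J-|S|)$, and the noncentral terms total at most $\sum_{i\in S^*\setminus S}\|c_i\|^2$. Therefore

$$[\xi_1]\le m|\mathcal F|+\sum_{i\in S^*\setminus S}(\|c_i\|^2-m)+O(u\Lambda),$$

which implies the claim for $\xi_1$.

The claims for $\xi_2$ and $\xi_6$ follow from (A.1) and (A.7). For the latter, note that

$$\xi_6=2(1-\eta)m|\mathcal O|-\|(Q_{S'}-Q_{S'\cup S_0})Y\|^2,$$

and that $2(1-\eta)m\le(1-\eta/2)\Lambda_i$ for strong rows.

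For $\xi_4$ and $\xi_5$, use $-(m-2)^2/y\le\alpha^2y-2(m-2)\alpha$. Taking $\alpha=1/2$ and applying (A.1) gives the claim for $\xi_4$. For $\xi_5$, take $\alpha_i=m/(4\Lambda_i)$. The form $\sum_i\alpha_i^2\|\hat c_{S,i}\|^2$ has mean at most $2\sum_i\alpha_i^2\Lambda_i+O(\delta\Lambda)$, and its bracket is at most twice its mean. Each row then contributes at most $-(m-4)\alpha_i\le-m^2/(8\Lambda_i)$. This proves (A.8).

Next, $W_S$ has mean $U_S^\top XB+U_S^\top C$, and $\|U_S^\top C\|^2\le4\delta\Lambda$. A Gaussian shift by $v$ has a likelihood ratio with second moment $e^{\|v\|^2}$. Lemma A.1 and Cauchy–Schwarz therefore give

$$[\xi_3]\le\frac2{t_0}\log\mathbb Ee^{t_0\xi_3/2}\le\frac{\varepsilon_r+4\delta\Lambda}{t_0}. \tag{A.9}$$

Lastly, $4\xi_0+2(1-\eta)m|\mathcal F|$ is chi-square with $m|\mathcal F|$ degrees of freedom and noncentrality at most $4\delta\Lambda$. Its moment generating function gives

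$$\frac1{1+\eta}\log\mathbb Ee^{(1+\eta)\xi_0}\le-(\gamma-2\eta)m|\mathcal F|+O(\delta\Lambda). \tag{A.10}$$

**Step 4: summing over $S$.** Set $\theta=\eta u/4$ and $t=\eta\theta/5$. Then $(1+\eta)^{-1}+(\theta+5t)/u\le1$, so Hölder's inequality combines (A.6) with (A.8)–(A.10). Choose $u$ below a small multiple of $\eta^2$, and then choose $c_\epsilon$ small. The error terms proportional to $\Lambda$ then total at most $t\eta\Lambda/20$.

The main terms contribute to the exponent as follows.

- A false row contributes at most $-(\gamma-2\eta)m+\frac54tm$.
- An omitted strong row contributes at most $(\frac54t-\frac12\theta\eta)\Lambda_i=-\frac54t\Lambda_i$.
- A weak row contributes $-t\eta m$ if omitted and $t(\Lambda_i/2-m+2)$ if selected. Both are at most $-t\eta\Lambda_i/5$ for large $m$.
- A selected strong row contributes $-tm^2/(8\Lambda_i)$.

With $\varepsilon_*=e^{-(\gamma-3\eta)m}$ and $b_i=e^{-t\eta\Lambda_i/10}$, we conclude that

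$$\mathbb E\big[\lambda_Se^{t(\xi_1+\dots+\xi_5)}\big]\le e^{t\varepsilon_r/t_0}\,\varepsilon_*^{|\mathcal F|}\prod_{i\in\mathcal O\cup\mathcal W}b_i\prod_{i\in S\cap S_0}e^{-tm^2/(8\Lambda_i)}.$$

For large $m$, uniformly in $\Lambda_i\ge m$,

$$4b_i\le1,\qquad e^{-tm^2/(8\Lambda_i)}+3b_i\le1. \tag{A.11}$$

For fixed $S'$, the sum of $\varepsilon_*^{|\mathcal F|}$ over $\mathcal F$ is at most $e^{n\varepsilon_*}\le3$. The sum over $S'\subseteq S^*$ factorizes over rows and is at most one by (A.11). So the sum in (A.5) is at most $\exp(t\varepsilon_r/t_0+n\varepsilon_*)$.

If $J=\bar J$, a false row can be selected only when some row of $S^*$ is omitted. The sum over $\mathcal F$ is then at most $3^{|S^*\setminus S'|}$, and (A.11) absorbs this factor. In both cases,

$$\mathbb E\|\hat\mu-\mu\|^2-d(r,J)\le\varepsilon_r/t_0+1_{J<\bar J}\,n\varepsilon_*/t.$$

By (A.4) and $\Gamma\ge M/144$, we have $\varepsilon_r\le1_{r<\bar r}e^{-(1-289\eta)\Gamma}$. Since $\eta=\epsilon/300$, (7) follows for large $m$. □

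### A.3 Proof of Lemma A.1

If $\bar r=0$, then $\mathcal E=0$, so assume $\bar r\ge1$. Below, $L$ denotes large constants depending only on $\eta$.

Let $W=\Theta+Z_0$. Rotate its columns by $[V_1\ V_2]$, and rotate its rows by an orthogonal matrix depending only on $WV_1$. This brings it to the form

$$W=\begin{pmatrix}W_0&G^\top\\0&N^\top\end{pmatrix},\qquad W^\top W=AA^\top+\begin{pmatrix}0&0\\0&NN^\top\end{pmatrix},\qquad A=\begin{pmatrix}W_0^\top\\G\end{pmatrix}.$$

Here $G\in\mathbb R^{(m-r)\times r}$ and $N\in\mathbb R^{(m-r)\times(q-r)}$ are independent standard Gaussian matrices, and $\mathcal N(W)=\|N\|^2$. Put $\Psi_z(H)=H(zI-H)^{-1}$ and $z_1=z_++M/8$. Note that $z_1\le35\tau/36$.

**Lemma A.2.** *For every $\zeta>0$ there are $\nu,c_0>0$ such that the following holds if $M\ge1/c_0$ and $r\le c_0M$. There are a random integer $k\ge0$, with $\mathbb P(k\ge j)\le e^{-\nu Mj}$, and matrices $G',N'$ with these properties:*

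*(a) $G-G'$ and $N-N'$ have rank at most $k$, $\|N-N'\|^2\le kM$, and $\|N'\|_2^2\le z_1$.*

*(b) With $H'=N'N'^\top$, for all $z\ge\tau$,*

$$|\operatorname{tr}\Psi_z(H')-\psi(z)|\le\zeta M^2/z,\qquad \|G'^\top\Psi_z(H')G'-\psi(z)I\|_2\le\zeta M^2/z.$$

The proof is in Appendix A.4. We choose $\zeta\le\eta/10$ below. The constants $L$ in Steps 1 and 2 do not depend on it.

**Step 1: the unbiased risk estimate.** Put $h(s)=s-\phi(s)D(s)$, with $h(s)=s$ for $s\le\tau$, and treat $s_{\bar r}$ in (2) as frozen. Direct differentiation gives $0\le h(s)\le s$ and $|h'|\le L$. For $s\ge s_{\bar r}$ it also gives

$$h(s)\le LM,\qquad |h'(s)|\le LM^2/(s+M)^2. \tag{A.12}$$

The map $g$ is Lipschitz. With $h_l=h(s_l)$ and $\Delta=|q-m|$, the divergence formula for spectral maps [8] reads, almost everywhere,

$$\mathsf S[g]=\sum_l\Big\{\frac{h_l^2}{s_l}-4h'(s_l)-2(\Delta-1)\frac{h_l}{s_l}\Big\}-4\sum_{l<l'}\frac{h_l-h_{l'}}{s_l-s_{l'}}. \tag{A.13}$$

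Freezing $s_{\bar r}$ does not change the divergence. Its gradient is parallel to $u_{\bar r}v_{\bar r}^\top$, and the second factor of $\phi$ is locally constant on that component.

For $i\le r$, let $w_i=M^2/(s_i+M)$. Then $w_i\le w_r\le M$, and we set $w_r=0$ if $r=0$. Let $\ell$ count the indices $j>r$ with $\phi(s_j)>0$. Weyl's inequalities and Lemma A.2(a) give

$$s_{r+k+j}\le\sigma_j(N')^2\le z_1,\qquad \sum_{r<j\le r+k}s_j\le LkM,\qquad \ell\le k.$$

We bound the terms of (A.13) in four groups.

*Indices above $r$ only.* If $\ell=0$, these terms sum to $\sum_{j>r}s_j-2(q-r)(m-r)$. Each index counted by $\ell$ adds at most $LM$.

*Pairs within $\{1,\dots,r\}$.* By (A.12), these contribute at most $L(r/M)\sum_iw_i$.

*Pairs $i\le r<j\le r+k$.* The divided difference is at most $L(s_j+M)/(s_i+M)$ in absolute value. This follows from (A.12) if $s_i\ge2s_j+M$, and from $|h'|\le L$ otherwise. These pairs contribute at most $L(k/M)\sum_iw_i$.

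*The remaining terms.* For $i\le r$ and $j>r+k$, we have $h_j=s_j$, and so

$$\frac{h_i-h_j}{s_i-s_j}=\frac{h_i}{s_i}-\Big(1-\frac{h_i}{s_i}\Big)\frac{s_j}{s_i-s_j}.$$

The last term vanishes unless $s_i>\tau$. In that case Lemma A.2(b) gives $\sum_{j>r+k}s_j/(s_i-s_j)\le\psi(s_i)+\zeta M^2/s_i$. Now use $2\Delta+4(q\wedge m)=2M$ and $h_i/s_i\le Lw_i/M$. Up to an error $L\{\zeta+(r+k+1)/M\}w_i$, the diagonal term of $i$ and these pairs sum to at most

$$\Phi_i=\frac{h_i^2-2Mh_i}{s_i}+4\Big(1-\frac{h_i}{s_i}\Big)\psi(s_i)=s_i-2M-\phi(s_i)\{2-\phi(s_i)\}\frac{D(s_i)^2}{s_i}.$$

Thus $\Phi_i\le s_i-2M$ always, and $\Phi_i=-\Delta^2/s_i$ when $s_i\ge z_\circ:=z_*-\eta M$.

With $\mathcal G=\|N\|^2-\sum_{j>r}s_j$, we have shown that

$$\mathcal E\le\sum_{i\le r}\Phi_i-\mathcal G+L\Big(\zeta+\frac{r+k+1}M\Big)\sum_{i\le r}w_i+LM\ell. \tag{A.14}$$

**Step 2: two lower bounds on $\mathcal G$.** Let $a_1\ge\dots\ge a_r$ be the eigenvalues of $A^\top A$. Then $s_i\ge a_i$, and taking traces gives $\mathcal G=\sum_{i\le r}(s_i-a_i)$.

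Let $\Pi$ project onto the kernel of $N-N'$, and put $H=N\Pi N^\top=N'\Pi N'^\top$. Then $H\preceq NN^\top$, $H\preceq H'$, and $H'-H$ has rank at most $k$. By the resolvent identity, $G^\top\Psi_z(H)G$ differs from $G'^\top\Psi_z(H')G'$ by rank at most $3k$. The same holds for $G^\top HG$ and $G'^\top H'G'$.

Letting $z\to\infty$ in Lemma A.2(b) gives $G'^\top H'G'\succeq(qm-\zeta M^2)I$. Apply Ky Fan's principle to the column space of $A$, and then von Neumann's trace inequality. This yields

$$\mathcal G\ge\operatorname{tr}\{(A^\top A)^{-1}G^\top HG\}\ge(qm/M^2-\zeta)_+\sum_{i\le r-3k}w_i. \tag{A.15}$$

For the second bound, let $i_0$ be the first $i\le r$ with $s_i\le z_\circ$, or $r+1$ if there is none. Suppose $i_0\le r$. Then $AA^\top+\operatorname{diag}(0,H)$ has fewer than $i_0$ eigenvalues above $z_\circ$. By Sylvester's law of inertia, so does

$$z_\circ A^\top\{z_\circ I-\operatorname{diag}(0,H)\}^{-1}A=A^\top A+G^\top\Psi_{z_\circ}(H)G.$$

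Since $\psi(z_\circ)\ge\psi(z_*)=qm/M$, Lemma A.2(b) and Weyl's inequality give

$$a_i\le z_\circ-qm/M+\zeta M=2M-(\eta-\zeta)M\qquad\text{for }i\ge i_0+3k. \tag{A.16}$$

Now bound $\eta\mathcal G$ below by (A.15), and $(1-\eta)\mathcal G$ below by $(1-\eta)\sum_{i\ge i_0}(s_i-a_i)$. Each index then contributes to $\sum_i\Phi_i-\mathcal G$ as follows.

- If $i\ge i_0+3k$, it contributes at most $\eta(s_i-2M)+(1-\eta)(a_i-2M)\le-\eta M/2$, by (A.16) and $s_i\le9M/4$.
- If $i<i_0$ and $i\le r-3k$, it contributes at most $-\eta\{(\Delta^2+qm)/M^2-\zeta\}w_i\le-\eta w_i/5$, since $\Delta^2+qm\ge M^2/4$.
- At most $6k$ indices remain, and each has $\Phi_i\le w_i$.

Taking $\zeta$ and then $c_0$ small in (A.14), we obtain

$$\mathcal E\le-\eta w_r/10+Lkw_r+LM\ell. \tag{A.17}$$

**Step 3: integration.** By (A.17), $\mathcal E\le L_1kM$ for some $L_1$ depending only on $\eta$. Choose $t_0\le1$ with $L_1t_0/\eta\le\nu/2$. For large $M$, the variable $\Xi=ke^{L_1t_0kM}$ then has $L^{1/\eta}$ norm at most $e^{-\kappa M}$, for some $\kappa>0$ depending only on $\eta$.

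Let $\Upsilon=1+\|Z_0\|_2^2/M$, whose moments are bounded by (F1). Put $\bar w=M^2/\{\sigma_r(\Theta)^2+M\}$, with $\bar w=0$ if $r=0$. Weyl's inequality gives $\bar w/(2\Upsilon)\le w_r\le2\Upsilon\bar w$.

On $\{k=0\}$ we have $\mathcal E\le-\eta w_r/10$. On its complement, use $e^x-1\le x_+e^{x_+}$. It follows that

$$\mathbb Ee^{t_0\mathcal E}-1\le-\frac{\bar w}{LM}+L\,\mathbb E[w_r\Xi]+LM\,\mathbb E[1_{\ell\ge1}\Xi].$$

By Hölder's inequality, the second term is at most $L\bar we^{-\kappa M}$. The first term absorbs it for large $M$.

If $\ell\ge1$, then $\|Z_0\|_2^2\ge s_{r+1}>\tau$. So the third term is at most $LMe^{-\kappa M}\mathbb P(\|Z_0\|_2^2>\tau)^{1-\eta}$. This proves the lemma for $r<\bar r$.

If $r=\bar r$, then $\ell\ge1$ also forces $s_r\le4s_{r+1}\le4\|Z_0\|_2^2$, by the second factor in (2). Hence $M\le4\Upsilon w_r\le8\Upsilon^2\bar w$ on this event. The third term is then at most $L\bar we^{-\kappa M}$ and is absorbed as well. □

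### A.4 Proof of Lemma A.2

Let $\mathcal T$ be the closed set of pairs $(G,N)$ that satisfy $\|G\|_2\le2\sqrt M$, $\|N\|_2^2\le z_++M/16$, and both inequalities of (b) with $\zeta/2$ in place of $\zeta$. We first show that $\mathbb P(\mathcal T)\ge1/2$ for small $c_0$.

The norm bounds hold with high probability by (F1). Given these bounds, the series $z\Psi_z(NN^\top)=\sum_{l\ge1}(NN^\top)^lz^{1-l}$ converges geometrically, uniformly in $z\ge\tau$. The same is true of the series for $z\psi(z)$. It therefore suffices to control a number of powers $l$ depending only on $\zeta$.

For each such $l$, (F1) gives $\operatorname{tr}(NN^\top)^l=\beta_l+O_P((r+1)M^l)$. Conditionally on $N$, Bernstein's inequality on a net of the unit sphere in $\mathbb R^r$ gives

$$\|G^\top(NN^\top)^lG-\operatorname{tr}(NN^\top)^l\,I\|_2=O_P(M^l\sqrt{Mr}).$$

Both errors are $O_P(\sqrt{c_0}\,M^{l+1})$, which proves the claim.

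Let $(G_0,N_0)$ be a nearest point of $\mathcal T$ to $(G,N)$, and let $x$ be its squared Frobenius distance. Gaussian isoperimetry [9] gives $\mathbb P(x\ge y)\le e^{-y/2}$. So $k=\lfloor x/(2\nu M)\rfloor$ has the required tail.

Obtain $G'$ by subtracting from $G$ the $k$ leading singular components of $G-G_0$, and define $N'$ likewise. Then $G'-G_0$ and $N'-N_0$ have squared spectral norm at most $x/(k+1)\le2\nu M$. Also $\|N-N'\|^2\le x1_{k\ge1}\le kM$ if $\nu\le1/4$.

For small $\nu$ we get $\|N'\|_2^2\le z_1$. On $\{0\preceq H\preceq z_1I\}$, the maps $H\mapsto z\Psi_z(H)$ with $z\ge\tau$ are Lipschitz in spectral norm with a universal constant. Passing from $(G_0,N_0)$ to $(G',N')$ therefore changes the quantities in (b) by $O(\sqrt\nu M^2/z)$. This proves (b) for small $\nu$. □

### A.5 Proof of Theorem 4.2

The upper bound in (i) is Theorem 4.1 with $(\bar r,\bar J)=(r,J)$.

For the lower bounds, let $U$ be an orthonormal basis for the columns of $X$, and let $\mu_0=U\Theta_0$ with $\Theta_0$ of rank $r$. Let $\mathcal L_0$ be $U$ times the tangent space of the rank-$r$ matrices at $\Theta_0$. Let $\mathcal V$ be the set of sums of an element of $\mathcal L_0$ and a matrix with at most $J$ nonzero rows. For each $v\in\mathcal V$, there are $v_a\to v$ as $a\to\infty$ with $a\mu_0+v_a\in\mathcal B_{r,J}$.

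Suppose that $\hat\mu$ has risk at most $R$ on $\mathcal B_{r,J}$. The functions $\hat\mu(\cdot+a\mu_0)-a\mu_0$ are bounded in Gaussian $L^2$, so they have a weak subsequential limit. On every ball, the normal densities centered at $v_a$ converge uniformly and are bounded below. By weak lower semicontinuity, the limit has risk at most $R$ at every $v\in\mathcal V$. Hence $\mathcal R(r,J)$ is at least the minimax risk over $\mathcal V$.

For $|S|\le J$, the space $\mathcal L_S=\mathcal L_0+\{E_SC:C\in\mathbb R^{n\times m}\}$ lies in $\mathcal V$. It has dimension $d(r,|S|)$, because $\delta(J)<1$. The minimax risk over a linear space is its dimension, so taking $|S|=J$ proves (i).

For (ii), take $|S|=J-1$. Since $\delta(J)\ge J/n$, at least $n/2$ rows lie outside $S$. Put $\gamma_s=\{s-\log(1+s)\}/2$, so that $\gamma_1=\gamma$, and choose $1<s<s'$ with $\gamma_{s'}<\gamma+\epsilon$. Let $v=e_ic^\top$, where $i$ is uniform outside $S$ and $c\sim N(0,sI_m)$. Let $v^\perp$ be the component of $v$ orthogonal to $\mathcal L_S$. Since $\|P_Se_i\|^2\le4\delta(J)$, we have $\|v^\perp\|^2\ge\{1-4\delta(J)\}\|c\|^2$.

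Add to $v^\perp$ an independent Gaussian element of $\mathcal L_S$, and let its variance tend to infinity. This prior is supported on $\mathcal V$, and the Bayes risks of its two orthogonal parts add. Revealing $Y=v+Z$ can only lower the risk for $v^\perp$. Thus

$$\mathcal R(r,J)\ge d(r,J-1)+\{1-4\delta(J)\}sm-\mathbb E\|\mathbb E(v\mid Y)\|^2.$$

The posterior probability $\pi_l$ of row $l$ is proportional to $\exp[s\|y_l\|^2/\{2(1+s)\}]$. The true row has $\|y_i\|^2=(1+s)m+o_P(m)$. By Cramér's theorem, a noise row exceeds $(1+s')m$ with probability $e^{-\gamma_{s'}m+o(m)}$. So some noise row outside $S$ does, with probability tending to one, and $\pi_i\to0$ in probability. Therefore

$$\mathbb E\|\mathbb E(v\mid Y)\|^2=\mathbb E\langle v,\mathbb E(v\mid Y)\rangle\le\mathbb E[\pi_i\|c\|\|y_i\|]=o(m),$$

uniformly in $n\ge e^{(\gamma+\epsilon)m}$. Since $s>1$, (ii) follows for small $c_\epsilon$. □

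### A.6 Proof of Theorem 4.3

Let $b=\min\{\gamma m-\log n,\Gamma\}$. For each small $\epsilon$, Theorems 4.1 and 4.2(i) apply eventually. They give $\mathcal R(r,J)=d(r,J)$ and $\rho\le2e^{-b+\epsilon m}$.

For the lower bound, take any estimator whose maximal excess risk is $\rho'\le1$. Its risk at $\mu=0$ is at most $\rho'$. Consider a prior on a class with parameter count $d$, and let $\mathrm{LR}$ be the likelihood ratio of the resulting mixture to the model $\mu=0$. The triangle inequality in $L^2$, restricted to $\{\mathrm{LR}\le a\}$, gives

$$\big(\mathbb E[\|\mu\|^21_{\mathrm{LR}\le a}]\big)^{1/2}\le\sqrt{d+1}+\sqrt{a\rho'}.$$

Suppose that $d\to\infty$, that $\|\mu\|^2/d\to s>1$ in probability, and that $\mathrm{LR}\le a$ with probability tending to one under the mixture. Then $\rho'\ge1/a$ eventually. We apply this to two priors.

**One outlier.** Take $\mu=e_ic^\top$, with $i$ uniform on $[n]$ and $c\sim N(0,sI_m)$. Here $d=m$ and

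$$\mathrm{LR}=\frac1n\sum_l(1+s)^{-m/2}\exp\frac{s\|y_l\|^2}{2(1+s)}.$$

The noise rows contribute a term of mean at most one. The true row contributes $n^{-1}e^{\gamma_sm+o_P(m)}$. Letting $s\downarrow1$ gives $\log\rho\ge-(\gamma m-\log n)-o(m)$.

This suffices along subsequences with $q/m\to0$, where $\Gamma=\gamma m+o(m)$. It also suffices when $q/m\to\infty$, where $\Gamma/m\to\infty$. We may therefore assume that $q/m$ has a limit in $(0,\infty)$.

**One factor.** Take $\mu=\sqrt x\,Uuv^\top$, with $x=sM$ and independent uniform unit vectors $u\in\mathbb R^q$, $v\in\mathbb R^m$. Here $d=M-1$. With $W=U^\top Y$,

$$\mathrm{LR}=e^{-x/2}\mathcal I(\sqrt x),\qquad \mathcal I(y)=\mathbb E_{u,v}e^{y\,u^\top Wv}.$$

The function $\mathcal I$ is even and convex, so it increases on $[0,\infty)$. We bound it by a Gaussian integral, as in [16].

Let $x'=s'M$ with $s'>s$, and put $z=z(x')$. By (F3), $z$ exceeds $s_1(W)$ by a fixed multiple of $M$, with probability tending to one. For independent standard normal vectors $\xi\in\mathbb R^q$ and $\xi'\in\mathbb R^m$,

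$$\prod_k(1-s_k/z)^{-1/2}=\mathbb E_{\xi,\xi'}e^{\xi^\top W\xi'/\sqrt z}\ge\mathcal I(\sqrt x)\,\mathbb P(\|\xi\|^2\ge x'+q)\,\mathbb P(\|\xi'\|^2\ge x'+m).$$

By (F1) and interlacing, $-\sum_k\log(1-s_k/z)$ equals (A.2) at $x'$, up to $o_P(m)$. By Cramér's theorem, the product of the two probabilities is

$$\exp\Big\{-x'+\frac q2\log\Big(1+\frac{x'}q\Big)+\frac m2\log\Big(1+\frac{x'}m\Big)+o(m)\Big\}.$$

Comparing with (A.3) gives $\log\mathrm{LR}\le\Gamma_{x'}+(x'-x)/2+o_P(m)$. Letting $s,s'\downarrow1$ gives $\log\rho\ge-\Gamma-o(m)$. Together, the two priors give $\log\rho\ge-b-o(m)$. □

## B Limitations and Future Work

The results concern the mean $XB+C$ under independent Gaussian noise of known variance. They do not cover the logistic and other losses of [17], or the estimation of $B$ alone. The constant $c_\epsilon$ is small and has not been optimized, and we report no experiments. MoST sums over all sets of at most $\bar J$ rows, so evaluating it directly takes polynomial time only for bounded $\bar J$. It remains open whether a polynomial-time estimator attains the same exponent, and how the exponent changes under large leverage or large relative rank.
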